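# A CHANGE-OF-VARIABLES PROOF OF MINIMAXITY FOR THE TRIMMED ESTIMATOR OF A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## Summary

Dey and Srinivasan (*Ann. Inst. Statist. Math.*, **38**, 101–108) showed that, under Stein's loss, a minimax estimator of a normal covariance matrix can be improved by a correction based on the trimmed logarithms of the sample eigenvalues. The trimming point must be at least three, and the shrinkage must satisfy a monotonicity condition and explicit bounds. We give a short proof of this theorem with the original constants. The unbiased estimate of risk and the resulting differential inequality are replaced by an affine change of variables in the Wishart density. No differentiability of the shrinkage function is needed. The proof also allows the trimming point to depend on the signs and absolute ranks of the log eigenvalues.

*Key words and phrases:* Covariance matrix, Wishart distribution, Stein's loss, minimaxity, trimming, change of variables.

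## 1. Introduction

Let $S$ have the Wishart distribution $W_p(\Sigma,k)$, where $k\ge p$ and $\Sigma$ is an unknown positive definite matrix. We are concerned with estimators of $\Sigma$ which correct the excessive spread of the eigenvalues of $S$.

James and Stein [6] found a minimax estimator $\hat\Sigma^S$ based on the triangular factorization of $S$. It is dominated by an orthogonally equivariant estimator $\hat\Sigma^M$, due to Stein and to Dey and Srinivasan [4], and in [4] the latter is improved in turn by means of the log eigenvalues. Adapting the truncation of Stein [9], Dey and Srinivasan [5] then constructed a trimmed estimator $\hat\Sigma^m$ and proved that it dominates $\hat\Sigma^M$. Our purpose is to give a simpler proof of this last theorem.

The proof in [5], the only earlier one known to us, starts from the unbiased risk estimate of Stein and Haff. It requires rearranging a double sum of divided differences and differentiating the trimmed order statistics. Sheena [8] later derived the risk estimate by integration by parts in the eigenvalue density, and his method is the closest to ours. Chételat and Wells [3] discuss the regularity conditions that the identity requires. More recent treatments of $\hat\Sigma^M$, such as Tsukuma [10], also rest on it. We neither use nor derive this identity.

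The loss is
$$
L(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p, \tag{1.1}
$$
and $R(\hat\Sigma,\Sigma)$ denotes its expectation. Write $S=H\operatorname{diag}(l_1,\dots,l_p)H^t$, with $H$ orthogonal and $l_1>\dots>l_p>0$. Both $\hat\Sigma^M$ and $\hat\Sigma^m$ have the form
$$
\hat\Sigma=H\operatorname{diag}(l_1\psi_1,\dots,l_p\psi_p)H^t, \tag{1.2}
$$
where the $\psi_i$ are positive functions of the eigenvalues.

In Section 2 we prove one inequality by moving the log eigenvalues apart. A translation then shows that $\hat\Sigma^M$ is minimax, and a dilation in $m$ directions shows that $\hat\Sigma^m$ improves on it. The results quoted without proof are classical: the Wishart density, the Jacobian of the spectral decomposition, and the value of the minimax risk. Perturbing the variables of an eigenvalue integral is a familiar way of obtaining loop equations for random matrices (see Borot and Guionnet [2]); we use a one-sided form of that device.

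In Section 3 we observe that the same proof covers certain trimming points chosen from the data.

## 2. Minimaxity of the trimmed estimator

Let $h_i$ be the $i$th column of $H$, and put
$$
n_i=k+p+1-2i,\qquad d_i=1/n_i,\qquad a_i=h_i^t\Sigma^{-1}h_i,\qquad X_i=a_il_i,\qquad Y_i=\log l_i .
$$
Thus $n_1>\dots>n_p\ge1$, and each $a_i$ lies between the extreme eigenvalues of $\Sigma^{-1}$. The loss of (1.2) is
$$
L(\hat\Sigma,\Sigma)=\sum_{i}(X_i\psi_i-\log\psi_i)-\log\det(\Sigma^{-1}S)-p. \tag{2.1}
$$

The density of $S$ is proportional to $(\det S)^{(k-p-1)/2}\exp(-\frac12\operatorname{tr}\Sigma^{-1}S)$. The volume element $dS$ is proportional to $\prod_{i<j}(l_i-l_j)\,dl\,dH$, where $dH$ is Haar measure on the orthogonal group (Muirhead [7], Theorems 3.2.1 and 3.2.17). The signs of the columns of $H$ play no role and are taken at random. Extracting $l_i$ from each factor $l_i-l_j$, we find that $(Y,H)$ has density
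$$
f(y,H)=\text{const}\cdot W(y)\exp\Big\{\frac12\sum_i(n_iy_i-a_ie^{y_i})\Big\},
\qquad W(y)=\prod_{i<j}\big(1-e^{-(y_i-y_j)}\big), \tag{2.2}
$$
for $y\in C=\{y_1>\dots>y_p\}$. We need only two properties of $W$: it lies between 0 and 1, and it increases with the gaps $y_i-y_j$. The first shows that $|Y_i|$ and $l_i^2$ are integrable. The second gives the following lemma, in which $E_K[U]$ stands for $E[U I_{\{Y\in K\}}]$.

**LEMMA 2.1.** *Let $K\subset C$ be open, let $w\ge0$ be bounded and measurable on $K$, and let $q$ be a constant. Let $v:\mathbb R^p\to\mathbb R^p$ be affine, with $v_1\ge\dots\ge v_p$ and $|v_i(y)|\le1+|y_i|$ on $K$. Suppose that, for $0<\varepsilon\le1$, the map $A_\varepsilon y=y+\varepsilon v(y)$ sends $K$ into itself, has Jacobian $J_\varepsilon>0$, and satisfies*
$$
J_\varepsilon\, w(A_\varepsilon y)\ge(1+\varepsilon)^q\,w(y),\qquad y\in K. \tag{2.3}
$$
*Then, with $v$ and $w$ evaluated at $Y$,*
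$$
E_K\Big[w\sum_i(X_i-n_i)v_i\Big]\ge2q\,E_K[w]. \tag{2.4}
$$

**PROOF.** Since the $v_i$ are ordered, $A_\varepsilon$ narrows no gap, so $W(A_\varepsilon y)\ge W(y)$ on $K$. Changing variables and using (2.2) and (2.3), we get
$$
E_K[w]\ \ge\ \int\!\!\int_K J_\varepsilon\,w(A_\varepsilon y)f(A_\varepsilon y,H)\,dy\,dH\ \ge\ E_K\big[w\,e^{\varepsilon D_\varepsilon}\big],
$$
where
$$
D_\varepsilon=q\,\frac{\log(1+\varepsilon)}{\varepsilon}+\frac12\sum_i\Big(n_iv_i-X_i\frac{e^{\varepsilon v_i}-1}{\varepsilon}\Big).
$$
As $|e^{\varepsilon v_i}-1|/\varepsilon\le e^{|v_i|}\le e(l_i+1/l_i)$, all the $|D_\varepsilon|$ are bounded by a fixed multiple of the integrable variable $1+\sum_i(|Y_i|+l_i^2)$. The inequality $e^x\ge1+x$ now gives $E_K[wD_\varepsilon]\le0$. Letting $\varepsilon\to0$ yields (2.4) by dominated convergence. ∎

Let $\hat\Sigma^S=T\operatorname{diag}(d_1,\dots,d_p)T^t$, where $S=TT^t$ and $T$ is lower triangular with positive diagonal. James and Stein [6] showed that $\hat\Sigma^S$ is minimax, with the constant risk
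$$
R(\hat\Sigma^S,\Sigma)=-\sum_i\log d_i-E\log\det(\Sigma^{-1}S). \tag{2.5}
$$
The first application of the lemma recovers the comparison made in [4].

**THEOREM 2.1.** *Let $\hat\Sigma^M$ be the estimator (1.2) with $\psi_i=d_i$. Then $R(\hat\Sigma^M,\Sigma)\le R(\hat\Sigma^S,\Sigma)$ for every $\Sigma$.*

**PROOF.** Take $K=C$, $v_i=-d_i$, $w=1$ and $q=0$. Then (2.4) reads $E\sum_i d_iX_i\le p$, which by (2.1) and (2.5) is the assertion. ∎

We turn to the trimmed estimator. Fix an integer $m$ with $3\le m\le p$. For $y\in C$, let $|y|_{(m)}$ be the $m$th smallest of $|y_1|,\dots,|y_p|$, and set
$$
z_i(y)=(\operatorname{sgn}y_i)\min\{|y_i|,\,|y|_{(m)}\},\qquad Z=z(Y),\qquad |Z|^2=\sum_iZ_i^2 .
$$
All the coordinates are clipped to the same symmetric interval, so $z_1\ge\dots\ge z_p$ and $|z_i|\le|y_i|$.

**THEOREM 2.2** (Dey and Srinivasan [5]). *Let $\tau$ be a nondecreasing function and $b$ a constant such that*
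$$
0<\tau<\frac{12(m-2)}{5(k+p-1)^2},\qquad b>\frac{144(m-2)^2}{25(k+p-1)^2}. \tag{2.6}
$$
*Let $\hat\Sigma^m$ be the estimator (1.2) with*
$$
\psi_i=d_i-\frac{\tau(|Z|^2)}{b+|Z|^2}\,Z_i .
$$
*Then $R(\hat\Sigma^m,\Sigma)<R(\hat\Sigma^M,\Sigma)$ for every $\Sigma$. In particular, $\hat\Sigma^m$ is minimax.*

**PROOF.** Put $c=12(m-2)/(5n_1^2)$, so that $\tau<c$ and $\sqrt b>n_1c$. Let
$$
w(y)=\frac{\tau(|z(y)|^2)}{b+|z(y)|^2},\qquad x_i=n_i\,w(Y)Z_i .
$$
Then $\psi_i=d_i(1-x_i)$ and $|x_i|\le n_1c/(2\sqrt b)<1/2$, so $\hat\Sigma^m$ is positive definite. We bound the logarithm as in [4] and [5]:
$$
-\log(1-x_i)\le x_i+\frac{x_i^2}{2}+\frac{x_i^2}{3}\Big(\frac12+\frac14+\cdots\Big)=x_i+\frac56x_i^2 .
$$
Since $w|Z|^2<c$, we have $\frac56\sum_i x_i^2<\frac56n_1^2c\,w=2(m-2)w$. Hence (2.1) gives
$$
L(\hat\Sigma^m,\Sigma)-L(\hat\Sigma^M,\Sigma)\ <\ 2(m-2)w-w\sum_i(X_i-n_i)Z_i . \tag{2.7}
$$
Both sides are integrable. It remains to apply Lemma 2.1 with $v=z$ and $q=m-2$.

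Apart from a null set, $C$ is the disjoint union of finitely many open *cells*, each obtained by prescribing the signs of the $y_i$ and the ranks of the $|y_i|$. On a cell $K$, the numbers $u_j=|y|_{(j)}$ are linear coordinates in which $K=\{0<u_1<\dots<u_p\}$, and $z$ is a linear function of $u_1,\dots,u_m$. In these coordinates $A_\varepsilon y=y+\varepsilon z(y)$ becomes
$$
u_j\mapsto(1+\varepsilon)u_j\quad(j\le m),\qquad u_j\mapsto u_j+\varepsilon u_m\quad(j>m).
$$
This triangular map preserves $K$, has Jacobian $(1+\varepsilon)^m$, and multiplies $z$ by $1+\varepsilon$. It therefore does not decrease the numerator of $w$, and it multiplies the denominator by at most $(1+\varepsilon)^2$. So (2.3) holds with $q=m-2$. By (2.4) and (2.7),
$$
E_K\big[L(\hat\Sigma^m,\Sigma)-L(\hat\Sigma^M,\Sigma)\big]<0\qquad\text{for every cell }K. \tag{2.8}
$$
Summing over the cells gives the risk inequality, and minimaxity follows from Theorem 2.1. ∎

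*Remark 2.1.* The restriction $m\ge3$ is implicit in the bound on $\tau$ in [5]. The further assumption $E[\tau'(|Z|^2)]<\infty$ made there has not been used. As in Baranchik's theorem [1] for a normal mean, $\tau$ may have jumps.

*Remark 2.2.* The monotonicity of $W$ is the counterpart of the sign argument for divided differences in [4] and [5]. The Jacobian $(1+\varepsilon)^m$ takes the place of the calculation of partial derivatives in [5]. No boundary terms arise, at tied eigenvalues or elsewhere, because the argument needs only the inclusion $A_\varepsilon K\subset K$.

## 3. A trimming point chosen from signs and ranks

Dey and Srinivasan [5] raised the possibility of letting the data determine $m$, and studied a risk-minimizing choice by simulation. We prove nothing new about that choice. However, (2.8) holds cell by cell and the cells do not depend on $m$, so a different trimming point may be used in each cell.

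**COROLLARY 3.1.** *Let $k\ge p\ge3$. For each $m=3,\dots,p$, define $\hat\Sigma^m$ using a constant $b_m$ and a nondecreasing function $\tau_m$ which satisfy (2.6). Let $\hat m\in\{3,\dots,p\}$ depend only on the signs of the $Y_i$ and the ranks of the $|Y_i|$. Then $R(\hat\Sigma^{\hat m},\Sigma)<R(\hat\Sigma^M,\Sigma)$ for every $\Sigma$, and $\hat\Sigma^{\hat m}$ is minimax.*

**PROOF.** On each cell $\hat m$ is constant. Apply (2.8) with that value of $m$, sum over the cells, and use Theorem 2.1. ∎

For example, let $N$ be the number of indices $i$ with $|Y_i|\le\min(|Y_1|,|Y_p|)$, and take $\hat m=\max(3,N)$. When $Y_1>0>Y_p$ and $N\ge3$, this rule cuts the longer tail of the log eigenvalues back to the length of the shorter one.
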